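\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Hamiltonian descent without uniqueness or Lipschitz assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian descent is a damped mechanical flow whose energy measures suboptimality. O'Donoghue and Maddison proved that it converges when the energy is convex, continuously differentiable, and has a unique minimizer. They conjectured that uniqueness can be dropped, and that the explicit discretization has a better analysis under affine invariant assumptions. We prove both conjectures. For an arbitrary closed convex energy we give a necessary and sufficient condition for all trajectories to converge; differentiability at the target point alone is enough. We then show that the explicit discretization retains the full linear rate of the flow, from every starting point, provided only that the frequencies of the linearized motion are bounded. No strong convexity or global Lipschitz constant is needed. Our step size is within a universal factor of the limit imposed by linear stability. The energy can increase in a single step, so the proof bounds the error over blocks of steps. A two-stage scheme attains the optimal dependence on the frequency.
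\end{abstract}

\section{Introduction and prior work}
A mechanical system with state $z=(x,p)\in\reals^{2n}$ and energy $\Hc$ moves along the field $J\nabla\Hc$, where
\[
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
This motion stays on a level set of $\Hc$. O'Donoghue and Maddison \cite{om} made it into an optimization method by adding a pull toward a minimizer $z_\star$:
\begin{equation}\label{e-ode}
\dot z_t=J\nabla\Hc(z_t)+z_\star-z_t .
\end{equation}
When $\Hc$ is a partial duality gap of a composite problem, the unknown $z_\star$ cancels from the right-hand side. Their main theorem assumes that $\Hc$ is convex and continuously differentiable, that $\Hc(z_\star)=0$, and that there is no other minimizer. It concludes that $\Hc(z_t)\le e^{-t}\Hc(z_0)$, $z_t\to z_\star$, and $\dot z_t\to0$.

They left two questions open. The first \cite[\S3.1]{om} is whether uniqueness is needed. It fails for one of their two Hamiltonians whenever the data matrix has more rows than columns. The second \cite[\S2.2.2]{om} is whether the explicit discretization can be analyzed under assumptions that share the affine invariance of the flow. Their own analysis needs a Lipschitz gradient, and also strong convexity to obtain a linear rate.

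Theorem~\ref{t-flow} answers the first question and also removes differentiability. For the second we use the \emph{frequency}
\begin{equation}\label{e-freq}
\Omega=\operatorname*{ess\,sup}_{z}\ \rho\big(J\nabla^2\Hc(z)\big),
\end{equation}
where $\rho$ is the spectral radius. Theorem~\ref{t-euler}, our main result, gives the rate $(1-\epsilon)^k$ for every step size $\epsilon\le c/(1+\Omega^2)$, with $c$ universal. Corollary~\ref{c-sharp} shows that this restriction is necessary up to the value of $c$.

The flow is a form of best-response dynamics. Hofbauer and Sorin \cite{hs} showed that such dynamics reduce the duality gap like $e^{-t}$ in continuous convex-concave games on compact sets; see \cite{ghosh} for recent extensions. Our continuous-time gap estimate is their argument in different coordinates. What Theorem~\ref{t-flow} adds is an exact convergence criterion that needs neither compactness nor a finite initial gap. Hamiltonian methods with other dissipation mechanisms are studied in \cite{mptod,wang,sb}.

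For composite problems the explicit scheme is the primal-dual averaging method of Pe\~na \cite{pena}, who proved affine invariant sublinear rates. Zhao and Zhu \cite{zz} proved a linear rate for a method of this type under smoothness and strong convexity with respect to a norm, and accelerated rates are known in that setting \cite{lz,cst}. Such hypotheses compare the curvature at all points with one fixed norm, whereas (\ref{e-freq}) examines each point separately.

The closest work with a pointwise hypothesis is Sherman's theory of area convexity \cite{sherman}, put in Bregman form by Jambulapati and Tian \cite{jt}. We take our three-point inequality from these papers. Lemma~\ref{l-freq} and Theorem~\ref{t-two} adapt Sherman's Hessian criterion and his algorithm. Those analyses rely on an extragradient step. To our knowledge, Theorem~\ref{t-euler} is the first guarantee under this hypothesis alone for the plain explicit method.

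\subsection{The convex conjugate}
We write $\omega(a,b)=a^TJb$ and $\Hc^*(v)=\sup_z(v^Tz-\Hc(z))$. The Fenchel--Young gap
\[
F(v,z)=\Hc(z)+\Hc^*(v)-v^Tz
\]
is nonnegative, and vanishes exactly when $v\in\partial\Hc(z)$. For differentiable $\Hc$ it is related to the Bregman divergence by
\[
F(\nabla\Hc(z'),z)=D_\Hc(z,z'):=\Hc(z)-\Hc(z')-\nabla\Hc(z')^T(z-z').
\]
We use three standard facts about a proper closed convex function \cite[Theorems 7.5, 10.4, 23.4]{rock}. It is continuous along segments in its domain. It is Lipschitz on compact subsets of the relative interior of its domain. It has a subgradient at each point of that relative interior. All norms below are Euclidean.

\section{Hamiltonian descent}
We keep only the following part of the hypotheses of \cite{om}.
\begin{assumption}\label{a-cvx}
The function $\Hc:\reals^{2n}\to\reals\cup\{\infty\}$ is closed and convex, and $\Hc\ge\Hc(z_\star)=0$.
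\end{assumption}
Equation (\ref{e-ode}) then becomes
\begin{equation}\label{e-hd}
\dot z_t=Jw_t+z_\star-z_t,\qquad w_t\in\partial\Hc(z_t).
\end{equation}
A \emph{solution} satisfies (\ref{e-hd}) for almost every $t$, and on compact time intervals is absolutely continuous with square-integrable derivative. Define the \emph{full gap} and the set of rest points by
\[
G(z)=F\big(J^T(z-z_\star),z\big),\qquad E=\{z\mid G(z)=0\}.
\]
In all proofs we translate so that $z_\star=0$. Then $\Hc^*\ge\Hc^*(0)=0$, and
\begin{equation}\label{e-gap}
G(z)=\Hc(z)+\Hc^*(J^Tz),\qquad E=\operatorname{argmin}\Hc\cap J\partial\Hc(0).
\end{equation}
The next lemma takes the place of compact sublevel sets, in both continuous and discrete time.

\begin{lemma}\label{l-cert}
Let Assumption~\ref{a-cvx} hold with $z_\star=0$, and fix $z_0$ and $C<\infty$. Suppose that $\lambda>0$ and
\[
z=\lambda z_0+Ju,\qquad \Hc(z)+\Hc^*(u)\le C\lambda .
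\]
Then for every $r>0$,
\begin{equation}\label{e-dist}
\|z\|\le\lambda\|z_0\|+\frac1r\Big(C\lambda+\sup_{\|z'\|\le r}\Hc(z')\Big).
\end{equation}
If $E$ is bounded, then $\dist(z,E)\to0$ along any family of such points with $\lambda\to0$.
\end{lemma}
\begin{proof}
The bound follows from $\Hc^*(u)\ge r\|u\|-\sup_{\|z'\|\le r}\Hc(z')$. Next, let $E$ lie in the open ball of radius $R$, and put $s=\min(1,R/\|z\|)$. Convexity gives $\Hc(sz)+\Hc^*(su)\le C\lambda\to0$, while $sz-J(su)\to0$. By lower semicontinuity, every cluster point of the bounded family $sz$ is in $E$. Thus eventually $\|sz\|<R$, which forces $s=1$, and the claim follows.
\end{proof}

\begin{theorem}\label{t-flow}
Under Assumption~\ref{a-cvx}, every solution of (\ref{e-hd}) satisfies
\[
\Hc(z_t)\le e^{-t}\Hc(z_0),\qquad G(z_t)\le e^{-t}G(z_0).
\]
Moreover:
\begin{enumerate}
\item[(a)] If $E$ is bounded, every solution on $[0,\infty)$ has $\dist(z_t,E)\to0$.
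\item[(b)] All solutions on $[0,\infty)$ converge if and only if $E=\{z_\star\}$, and then their limit is $z_\star$.
\item[(c)] We have $E=\{z_\star\}$ if the minimizer is unique, and also if $\Hc$ is differentiable at $z_\star$. In the latter case $\dot z_t\to0$ outside a null set of times.
\item[(d)] If $\Hc$ is finite everywhere, then $E$ is bounded, a solution exists from every initial point, and every solution extends to $[0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both $\dot z$ and $w$ are locally square integrable. Under this condition the convex chain rule \cite[Lemme 3.3]{brezis} says that $\Hc(z_t)$ is absolutely continuous, with derivative $w_t^T\dot z_t$ almost everywhere. Here
\[
w_t^T\dot z_t=-w_t^Tz_t=-\Hc(z_t)-\Hc^*(w_t),
\]
and therefore
\begin{equation}\label{e-energy}
\Hc(z_t)+\int_0^te^{s-t}\Hc^*(w_s)\,ds=e^{-t}\Hc(z_0).
\end{equation}
Integrating (\ref{e-hd}) gives $z_t=e^{-t}z_0+Ju_t$, where $u_t=\int_0^te^{s-t}w_s\,ds$. These weights have total mass $1-e^{-t}$. Apply Jensen's inequality to $\Hc^*$, placing the remaining mass first at $0$ and then at $J^Tz_0$. With (\ref{e-energy}) this yields
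\[
\Hc(z_t)+\Hc^*(u_t)\le e^{-t}\Hc(z_0),\qquad G(z_t)\le e^{-t}G(z_0).
\]
Both rates follow. Lemma~\ref{l-cert} gives (a) and the sufficiency in (b).

For necessity, let $0\ne\bar z\in E$. By (\ref{e-gap}) and convexity, $F(bJ^T\bar z,a\bar z)=0$ for all $a,b\in[0,1]$. Put $a_t=(2+\sin t)/4$. Then $z_t=a_t\bar z$ is a solution, with $w_t=(a_t+\dot a_t)J^T\bar z$, and it does not converge.

The first sentence of (c) follows from (\ref{e-gap}). If $\Hc$ is differentiable at $0$, then $\partial\Hc$ is bounded near $0$, has closed graph, and equals $\{0\}$ at $0$. So $z_t\to0$ implies $w_t\to0$ and $\dot z_t\to0$.

If $\Hc$ is finite, then $\partial\Hc$ is upper semicontinuous with nonempty compact convex values, and is bounded on bounded sets. In particular $E$ is bounded. An inclusion with such a right-hand side has local solutions \cite[Chapter 2, \S1]{ac}. By (\ref{e-dist}) a solution is bounded on its interval of existence. Its derivative is then bounded too, so it can be continued past any finite time.
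\end{proof}

Thus all three conclusions of \cite[Theorem 1]{om} hold without uniqueness, and the flow selects $z_\star$ even from an unbounded set of minimizers. The exponent cannot be improved, since (\ref{e-energy}) gives equality for $\Hc(z)=\|z\|$.

\subsection{Affine invariance}
The flow is invariant under a change of variables $z\mapsto Mz$ with $MJM^T=J$ \cite[\S2.1]{om}. This replaces $J\nabla^2\Hc$ by the similar matrix $M(J\nabla^2\Hc)M^{-1}$, so $\Omega$ is unchanged. We shall use the frequency through an inequality that makes sense without derivatives.

\begin{assumption}\label{a-area}
The function $\Hc$ is finite, and there is $\kappa>0$ such that
\begin{equation}\label{e-area}
|\omega(a-w,b-w)|\le\kappa\big(F(a,z)+F(b,z)\big)
\end{equation}
for all $a,b,z\in\reals^{2n}$ and $w\in\partial\Hc(z)$.
\end{assumption}
This is the Bregman form of area convexity for $\Hc^*$ \cite{sherman,jt}. Both sides of (\ref{e-area}) are invariant under the changes of variables above. The next lemma is proved in the appendix.

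\begin{lemma}\label{l-freq}
Let $\Hc$ be convex with a locally Lipschitz gradient. Then Assumption~\ref{a-area} holds for every positive $\kappa\ge\frac{\pi}{2\log2}\,\Omega$, and fails for every $\kappa<\Omega$.
\end{lemma}

\subsection{Discretizations}
The implicit scheme is already known to reduce $\Hc$ linearly \cite[\S2.2.1]{om}. We consider two schemes that need only subgradient evaluations.

\subsubsection{Explicit}
The explicit scheme of \cite{om} is
\begin{equation}\label{e-euler}
z^{k+1}=z^k+\epsilon(Jw^k+z_\star-z^k),\qquad w^k\in\partial\Hc(z^k).
\end{equation}

\begin{theorem}\label{t-euler}
Let Assumptions~\ref{a-cvx} and~\ref{a-area} hold with $\kappa\ge1$, and let $0<\epsilon\le1/(300\kappa^2)$. From any $z^0$, the iterates (\ref{e-euler}) satisfy
\[
\Hc(z^k)\le(1+5\kappa\epsilon)(1-\epsilon)^k\Hc(z^0),\qquad
G(z^k)\le4(1-\epsilon)^kG(z^0),
\]
and $\dist(z^k,E)\to0$. In particular, $z^k\to z_\star$ if $\Hc$ is differentiable at $z_\star$ or has a unique minimizer.
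\end{theorem}

As $\epsilon\to0$ with $k\epsilon\to t$, the first bound becomes that of Theorem~\ref{t-flow}, including its constant. The theorem cannot be proved by showing that each step lowers $\Hc$, because that is false (\S\ref{s-example}). The proof, given in the appendix, shows that the errors along a block of steps are almost additive. Their sum is therefore controlled by the two ends of the block. For well-chosen ends, it is absorbed by the discrete counterpart of the integral in (\ref{e-energy}).

The frequency is the right hypothesis in the following sense. Fix a convex function $\Phi$ and consider the Hamiltonians $D_\Phi(\cdot,z_\star)$. They differ only by affine terms, so they share one frequency.

\begin{corollary}\label{c-sharp}
Let $\Phi:\reals^{2n}\to\reals$ be convex and twice continuously differentiable, with frequency $\Omega\in[0,\infty]$. Apply (\ref{e-euler}) with $\epsilon>0$ to $\Hc=D_\Phi(\cdot,z_\star)$.
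\begin{enumerate}
\item[(a)] If $\epsilon(1+\Omega^2)\le1/1600$, then every choice of $z_\star$ is globally asymptotically stable, and $\Hc(z^k)\le1.02\,(1-\epsilon)^k\Hc(z^0)$.
\item[(b)] If $\epsilon(1+\Omega^2)>2$, then some choice of $z_\star$ is unstable.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use Lemma~\ref{l-freq} and Theorem~\ref{t-euler} with $\kappa=\max(1,2.27\,\Omega)$. The proof of that theorem gives (\ref{e-dist}) for all iterates, with $\lambda\le1$ and a constant $C$ that tends to zero as $z^0\to z_\star$. The supremum in (\ref{e-dist}) is $o(r)$, so stability follows.

For (b), note that for $Q\succeq0$ the matrix $JQ$ has the same eigenvalues as the skew-symmetric matrix $Q^{1/2}JQ^{1/2}$. We may therefore choose $z_\star$ at which $J\nabla^2\Phi$ has an eigenvalue $i\nu$ with $\epsilon(1+\nu^2)>2$. The derivative of the iteration map at $z_\star$ has the eigenvalue $1-\epsilon+i\epsilon\nu$. Its squared modulus is $1-2\epsilon+\epsilon^2(1+\nu^2)>1$.
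\end{proof}

\subsubsection{Two-stage}
A second evaluation per step reduces the dependence on $\kappa$ from quadratic to linear:
\begin{equation}\label{e-two}
\begin{aligned}
\tilde z^k&=z^k+\tfrac1{1+\kappa}(Jw^k+z_\star-z^k),& w^k&\in\partial\Hc(z^k),\\
z^{k+1}&=z^k+\tfrac1{1+2\kappa}(Jv^k+z_\star-z^k),& v^k&\in\partial\Hc(\tilde z^k).
\end{aligned}
\end{equation}

\begin{theorem}\label{t-two}
Under Assumptions~\ref{a-cvx} and~\ref{a-area}, each step of (\ref{e-two}) multiplies both $\Hc$ and $G$ by at most $2\kappa/(1+2\kappa)$, and $\dist(z^k,E)\to0$.
\end{theorem}
\begin{proof}
Drop the index $k$ and write $z^+$ for the next iterate. The point $v$ maximizes
\[
b\mapsto(1+\kappa)\big(b^T\tilde z-\Hc^*(b)\big)=\kappa\big(\Hc(z)-F(b,z)\big)+\omega(b,w)-\Hc^*(b).
\]
Hence, for every $b\in\dom\Hc^*$,
\[
\omega(b-v,w)-\Hc^*(b)+\Hc^*(v)\le\kappa\big(F(b,z)-F(v,z)\big).
\]
Add the bound (\ref{e-area}) on $\omega(b-w,v-w)=\omega(b,v)-\omega(b-v,w)$ to get
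\[
\omega(b,v)-\Hc^*(b)+\Hc^*(v)\le2\kappa F(b,z).
\]
Since $(1+2\kappa)z^+=2\kappa z+Jv$, rearranging and maximizing over $b$ gives
\[
(1+2\kappa)\Hc(z^+)+\Hc^*(v)\le2\kappa\Hc(z).
\]
For any $u$, put $u^+=(2\kappa u+v)/(1+2\kappa)$. Convexity of $\Hc^*$ now gives
\[
\Hc(z^+)+\Hc^*(u^+)\le\tfrac{2\kappa}{1+2\kappa}\big(\Hc(z)+\Hc^*(u)\big).
\]
Taking $u=J^Tz$ proves the claim for $G$. Iterating from $u^0=0$ verifies the hypothesis of Lemma~\ref{l-cert}.
\end{proof}

Under the hypothesis of Lemma~\ref{l-freq}, relative accuracy $\delta$ thus costs $O((1+\Omega)\log(1/\delta))$ gradients. The appendix shows that, for $\Omega\ge1$, no method that moves in the span of the observed vector fields improves the dimension-free exponent by more than a constant factor.

\section{Composite optimization}
Consider minimizing $f(y)=h(Ay)+g(y)$, where $A\in\reals^{n\times m}$ and $h,g$ are proper, closed, and convex. As in \cite{om}, let $h$ and $g^*$ be differentiable, and suppose that the optimality conditions
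\[
x_\star=Ay_\star,\quad p_\star=-\nabla h(x_\star),\quad q_\star=A^Tp_\star,\quad y_\star=\nabla g^*(q_\star)
\]
have a solution.

\subsection{Duality gap as Hamiltonian}
The two Hamiltonians of \cite[\S3.1]{om} come from $D_h(x,x_\star)+D_{g^*}(q,q_\star)$ by substituting $q=A^Tp$ or $x=Ay$. Their flows are, respectively,
\[
\begin{aligned}\dot x&=A\nabla g^*(A^Tp)-x,\\ \dot p&=-\nabla h(x)-p,\end{aligned}
\qquad\text{and}\qquad
\begin{aligned}\dot y&=\nabla g^*(q)-y,\\ \dot q&=-A^T\nabla h(Ay)-q.\end{aligned}
\]
The first Hamiltonian is constant when $p$ moves along $\ker A^T$. The second also has flat directions for the elastic net, whenever some $|(q_\star)_i|$ is below the $\ell_1$ weight. Both are finite and differentiable, however. By Theorem~\ref{t-flow}, all solutions of both systems converge to the optimal point and their velocities tend to zero. This proves the conjecture in \cite[\S3.1]{om}.

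For the second system, computing the conjugate gives
\[
G(y,q)=f(y)+g^*(q)+(h\circ A)^*(-q).
\]
This is the Fenchel duality gap, so our bounds on $G$ also bound $f(y)-f(y_\star)$. If $h$ and $g^*$ are twice continuously differentiable, squaring $J\nabla^2\Hc$ shows that
\[
\Omega^2=\sup_{y,q}\ \rho\big(\nabla^2g^*(q)\,A^T\nabla^2h(Ay)A\big).
\]
For $f(y)=\frac12\|Ay-b\|^2+\frac\lambda2\|By\|^2$ with $B$ invertible, this gives $\Omega=\|AB^{-1}\|_2/\sqrt\lambda$. It is unchanged when $A$ and $B$ are multiplied on the right by the same nonsingular matrix, as in the experiment of \cite[\S5.1]{om}. For separable Hamiltonians controlled by a norm, rates of the same order are already known \cite{zz,lz}. Our discrete-time results require neither separability nor such a norm.

\section{Connection to other methods}
\subsection{Best-response dynamics}
Let $z_\star=0$, and consider the symmetric zero-sum game in which $v$ earns $\omega(v,u)-\Hc^*(v)+\Hc^*(u)$ against $u$. The best responses to $u$ form the set $\partial\Hc(Ju)$, and they earn $G(Ju)$. With $z=Ju$, equation (\ref{e-hd}) reads $\dot u=w-u$, which is the dynamics of \cite{hs}. The scheme (\ref{e-euler}) is fictitious play with geometric weights. The rescaling in our proof of Theorem~\ref{t-euler} corresponds to the view of fictitious play as a discretized skew-gradient flow \cite{alw}.

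\subsection{Dual extrapolation}
The scheme (\ref{e-two}) is a geometrically weighted form of Nesterov's dual extrapolation \cite{nesterov}, with regularizer $\Hc^*$. Using a predictor step about twice as long as the corrector is Sherman's idea \cite{sherman}. A linear rate for mirror prox under the related hypothesis of relative Lipschitzness is given in \cite{cst}.

\section{An example}\label{s-example}
For $\nu>0$, with $s_+=\max(s,0)$, consider the planar Hamiltonian
\[
\Hc(x,p)=\nu\Big(\tfrac13(2x+p^2)_+^{3/2}-x+p+\tfrac23\Big).
\]
It is convex and continuously differentiable, with unique minimizer $z_\star=(0,-1)$ and minimum zero. Its gradient is not even locally Lipschitz along the parabola $2x+p^2=0$, so no analysis based on a Lipschitz gradient applies, in any norm.

Nevertheless, Assumption~\ref{a-area} holds with $\kappa=\pi\nu/(2\log2)$. To see this, replace the first term in parentheses by $\chi_\delta(x+p^2/2)$, where $\chi_\delta(0)=0$ and $\chi_\delta'(s)=\sqrt{\delta^2+2s_+}-\delta$. The resulting convex function has a locally Lipschitz gradient, and its Hessian has determinant $\nu^2\chi_\delta'\chi_\delta''\le\nu^2$. In the plane $\rho(JQ)=\sqrt{\det Q}$, so Lemma~\ref{l-freq} applies. When $a$ and $b$ are gradients, (\ref{e-area}) involves only values and gradients at three points, so it survives the limit $\delta\to0$. This covers $a,b\in\ri\dom\Hc^*$, and continuity along segments covers the rest of the domain.

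Starting from $z^0=0$, the explicit scheme gives $z^1=\epsilon(\nu,\nu-1)$, and
\[
\Hc(z^1)-\Hc(z^0)\ge\nu\big(\tfrac13(2\epsilon\nu)^{3/2}-\epsilon\big).
\]
This is positive once $\epsilon>9/(8\nu^3)$. For large $\nu$, descent at every step therefore requires $\epsilon=O(\nu^{-3})$. Theorem~\ref{t-euler} gives the full linear rate for steps of order $\nu^{-2}$.

\section{Conclusion}
Keeping the conjugate term in the energy identity shows that all trajectories of Hamiltonian descent converge exactly when there is a single rest point, however many minimizers the energy has. The same term absorbs the error of the explicit discretization once that error is summed over blocks. As a result, a pointwise eigenvalue test determines the globally safe step size up to a universal factor. We have not determined the best value of this factor, nor addressed the existence of trajectories when $\Hc$ takes infinite values.

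\section*{Appendix}
\subsection*{Convergence of the explicit scheme}
Here we prove Theorem~\ref{t-euler}, with $z_\star=0$. Put
\[
\eta=\frac{\epsilon}{1-\epsilon},\qquad \alpha_k=(1-\epsilon)^{-k},\qquad
\beta_k=\alpha_{k+1}-\alpha_k=\eta\alpha_k,
\]
so that (\ref{e-euler}) becomes $\alpha_{k+1}z^{k+1}=\alpha_kz^k+\beta_kJw^k$. Define
\begin{align*}
\Psi_k&=\alpha_k\Hc(z^k),& \theta_{jk}&=\omega(w^k,w^j)+\phi_j-\phi_k,\\
\phi_k&=\Hc^*(w^k),& S_{jk}&=\alpha_jF(w^k,z^j)+\alpha_kF(w^j,z^k).
\end{align*}
All four are finite. The quantities $\Psi_k$, $\phi_k$, $S_{jk}$ are nonnegative, and $\theta_{kj}=-\theta_{jk}$. Taking $a=0$ in (\ref{e-area}) gives
\begin{equation}\label{e-area0}
|\omega(b,w^k)|\le\kappa\big(\Hc(z^k)+F(b,z^k)\big).
\end{equation}

\paragraph{Three basic relations.}
For $v\in\dom\Hc^*$, let
\[
\ell_i(v)=\alpha_i\big(v^Tz^i-\Hc^*(v)\big)=\Psi_i-\alpha_iF(v,z^i).
\]
The iteration gives $(\ell_{i+1}-\ell_i)(w^k)=\beta_i(\theta_{ik}-\phi_i)$. Since $\Psi_i=\ell_i(w^i)$, we obtain
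\begin{equation}\label{e-step}
\Psi_{k+1}-\Psi_k=\beta_k(\theta_{k,k+1}-\phi_k)-\alpha_kF(w^{k+1},z^k),
\end{equation}
and, for $j\le k$,
\begin{equation}\label{e-S}
S_{jk}=(\ell_k-\ell_j)(w^k)-(\ell_k-\ell_j)(w^j)=\sum_{i=j}^{k-1}\beta_i(\theta_{ji}+\theta_{ik}).
\end{equation}
Finally, (\ref{e-area}) at $z^i$ gives, for $j\le i\le k$,
\begin{equation}\label{e-defect}
\theta_{ji}+\theta_{ik}-\theta_{jk}=\omega(w^j-w^i,w^k-w^i)\le\frac{\kappa}{\alpha_i}(S_{ji}+S_{ik}).
\end{equation}

\paragraph{The error of a block.}
Let $W=\lceil6\kappa\rceil$ and $N=2W\le14\kappa$. Then
\[
\kappa(\alpha_N-1)\le\frac{\kappa N\epsilon}{1-N\epsilon}\le\frac{14}{286}<\frac1{20}.
\]
Since $l\mapsto\alpha_l$ is convex and $\alpha_0=1$, it follows that
\begin{equation}\label{e-short}
\kappa(\alpha_l-1)\le\frac{l}{20N}\qquad(0\le l\le N).
\end{equation}
The next lemma is the central step. Its last part uses repeated subdivision, as in the construction of Young's integral \cite{young}.

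\begin{lemma}\label{l-block}
If $0\le k-j\le N$, then
\[
\theta_{jk}\ge0,\qquad S_{jk}\le2(\alpha_k-\alpha_j)\theta_{jk},\qquad
\sum_{i=j}^{k-1}\theta_{i,i+1}\le\tfrac54\theta_{jk}.
\]
\end{lemma}
\begin{proof}
We prove the first two claims together by induction on $l=k-j$. They are trivial for $l=0$. For $l=1$ they follow from $0\le S_{j,j+1}=\beta_j\theta_{j,j+1}$. Now let $l\ge2$ and $j<i<k$. The induction hypothesis and (\ref{e-short}) give
\[
\frac{\kappa S_{ji}}{\alpha_i}\le\frac{i-j}{10N}\theta_{ji},\qquad
\frac{\kappa S_{ik}}{\alpha_i}\le\frac{k-i}{10N}\theta_{ik}.
\]
Substituting into (\ref{e-defect}),
\begin{equation}\label{e-super}
\theta_{jk}\ge\Big(1-\frac{i-j}{10N}\Big)\theta_{ji}+\Big(1-\frac{k-i}{10N}\Big)\theta_{ik}.
\end{equation}
Hence $\theta_{jk}\ge0$ and $\theta_{ji}+\theta_{ik}\le2\theta_{jk}$. The latter inequality then holds for $i=j$ as well, and (\ref{e-S}) completes the induction.

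For the third claim we show, by induction on $l\ge1$, that
\[
\theta_{jk}\ge\Big(1-\frac{l-1}{5N}\Big)\sum_{i=j}^{k-1}\theta_{i,i+1}.
\]
This is an equality for $l=1$. For $l\ge2$, split the block into two nonempty parts of length at most $l'=\lceil l/2\rceil$, and note that $3l'\le2l$. By (\ref{e-super}) and the induction hypothesis, the inequality holds with the factor
\[
\Big(1-\frac{l'}{10N}\Big)\Big(1-\frac{l'-1}{5N}\Big)\ge1-\frac{3l'-2}{10N}\ge1-\frac{l-1}{5N}.\qedhere
\]
\end{proof}

Write $d_k=\beta_k\phi_k$, $\zeta=\kappa\eta$, and $e_{jk}=\sum_{i=j}^{k-1}\beta_i\theta_{i,i+1}$. Let $0\le k-j\le N$. Within this block $\beta_i\le\frac{21}{20}\beta_j$, so Lemma~\ref{l-block} gives $e_{jk}\le\frac{21}{16}\beta_j\theta_{jk}$. We bound $\theta_{jk}$ in two ways.

First, (\ref{e-area}) with $z=w=0$ gives $\omega(w^k,w^j)\le\kappa(\phi_j+\phi_k)$. Since $\kappa\ge1$ and $\beta_j\le\beta_k$,
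\begin{equation}\label{e-mid}
e_{jk}\le\tfrac32\big((\kappa+1)d_j+(\kappa-1)d_k\big).
\end{equation}
Second, apply (\ref{e-area0}) at either endpoint $i\in\{j,k\}$. With Lemma~\ref{l-block} and (\ref{e-short}) this gives
\[
\theta_{jk}\le\phi_j+\kappa\Hc(z^i)+\kappa S_{jk}/\alpha_j\le\phi_j+\kappa\Hc(z^i)+\tfrac1{10}\theta_{jk}.
\]
Since $\frac{21}{16}\cdot\frac{10}9<\frac32$ and $\beta_j\le\eta\alpha_i$,
\begin{equation}\label{e-end}
e_{jk}\le\tfrac32\big(d_j+\zeta\Psi_i\big),\qquad i\in\{j,k\}.
\end{equation}

\paragraph{Summing the blocks.}
Note that $\eta\le\zeta\le1/299$. For the first step, (\ref{e-step}) and (\ref{e-area0}) give
\begin{equation}\label{e-first}
\Psi_1+\eta\phi_1=\Psi_0+\eta\,\omega(w^1,w^0)-F(w^1,z^0)\le(1+\zeta)\Psi_0.
\end{equation}
This proves the bound on $\Hc(z^1)$. Now fix $K\ge2$ and put $\Sigma=\sum_{k=1}^{K-1}d_k$. Summing (\ref{e-step}) gives
\begin{equation}\label{e-sum}
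\Psi_K-\Psi_1+\Sigma\le e_{1K}.
\end{equation}
Let $R=\lfloor(K-1)/W\rfloor$. For $r=1,\dots,R$, choose $t_r$ to minimize $d_k$ over $(r-1)W<k\le rW$. Then $\sum_rd_{t_r}\le\Sigma/W$, and the points $t_r$ cut $[1,K]$ into blocks of length at most $N$.

Use (\ref{e-end}) with $i=1$ on the first block, (\ref{e-end}) with $i=K$ on the last, and (\ref{e-mid}) on the others. If $R=0$ there is a single block, which we treat as the first. Apart from the term $\frac32d_1$ from the first block, each $d_{t_r}$ receives a total coefficient of at most $3\kappa\le W/2$. Thus
\[
e_{1K}\le\tfrac32d_1+\tfrac32\zeta(\Psi_1+\Psi_K)+\tfrac12\Sigma.
\]
Combine this with (\ref{e-sum}), the identity $d_1=(1+\eta)\eta\phi_1$, and (\ref{e-first}):
\[
(1-\tfrac32\zeta)\Psi_K+\tfrac12(\Sigma-d_1)\le(1+\tfrac32\zeta)\Psi_1+d_1\le(1+\tfrac32\zeta)(1+\zeta)\Psi_0.
\]
Since $\zeta\le\frac{300}{299}\kappa\epsilon\le\frac1{299}$,
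\[
\frac{(1+\frac32\zeta)(1+\zeta)}{1-\frac32\zeta}\le1+4.1\,\zeta\le1+5\kappa\epsilon\le\frac{61}{60}.
\]
As $\Sigma\ge d_1$, both $\Psi_K+\frac12(\Sigma-d_1)$ and $d_1$ are at most $(1+5\kappa\epsilon)\Psi_0$. This proves the bound on $\Hc(z^K)$. It also gives
\begin{equation}\label{e-total}
\Psi_K+\Sigma\le3.05\,\Psi_0,
\end{equation}
which holds for $K=1$ too, with $\Sigma=0$.

\paragraph{The iterates and the full gap.}
Let $\lambda=1/\alpha_K$. Then $z^K=\lambda z^0+Ju$, where $u=\lambda\sum_{k<K}\beta_kw^k$ and the weights $\lambda\beta_k$ sum to $1-\lambda$. Jensen's inequality and (\ref{e-total}) give
\[
\Hc(z^K)+\Hc^*(u)\le C\lambda,\qquad C=3.05\,\Hc(z^0)+d_0.
\]
So Lemma~\ref{l-cert} applies, and $\dist(z^K,E)\to0$. Also $d_0\le\eta(w^0)^Tz^0$, so $C\to0$ as $z^0\to0$, as used in Corollary~\ref{c-sharp}. Placing the remaining mass at $J^Tz^0$ instead gives
\[
G(z^K)\le\lambda\big(3.05\,\Hc(z^0)+\Hc^*(J^Tz^0)+d_0\big).
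\]
By (\ref{e-area0}),
\[
d_0\le\eta\,\omega(w^0,J^Tz^0)\le\zeta\big(\Hc(z^0)+G(z^0)\big)\le2\zeta G(z^0).
\]
Hence $G(z^K)\le4\lambda G(z^0)$. \qed

\subsection*{Relationship between the frequency and the area inequality}
Here we prove Lemma~\ref{l-freq}. Comparing with a barrier on a triangle is Sherman's method \cite{sherman}. Our barrier is, up to a factor, the entropy function of lozenge tilings (see \cite{ckp}). An approximation step is needed because $\Hc^*$ may be nonsmooth and its domain may have empty interior.

For $Q\succeq0$ we have $\rho(JQ)=\|Q^{1/2}JQ^{1/2}\|_2$. Thus $\rho(JQ)\le\Omega'$ if and only if
\begin{equation}\label{e-matrix}
|\omega(Qe,Qe')|\le\tfrac{\Omega'}2\big(e^TQe+e'^TQe'\big)\qquad\text{for all }e,e'.
\end{equation}
Suppose that (\ref{e-area}) holds and that $\nabla\Hc$ has derivative $Q$ at $z$. Take $a=\nabla\Hc(z+te)$ and $b=\nabla\Hc(z+te')$, divide by $t^2$, and let $t\to0$. This gives (\ref{e-matrix}) with $\Omega'=\kappa$, so $\Omega\le\kappa$. For the other direction, assume $\Omega<\infty$ and fix $\Omega'>\Omega$.

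\paragraph{Smooth functions on a triangle.}
Let $\psi$ be smooth and convex near the triangle $T$ with vertices $a,b,c$. Suppose that on $T$
\begin{equation}\label{e-dualhess}
|\omega(v,v')|\le\tfrac{\Omega'}2\big(v^T\nabla^2\psi\,v+v'^T\nabla^2\psi\,v'\big)\qquad\text{for all }v,v'.
\end{equation}
For $s,t\ge0$ with $r=1-s-t\ge0$, define
\begin{align*}
U(s,t)&=\psi(sa+tb+rc)-s\psi(a)-t\psi(b)-r\psi(c),\\
\sigma(s,t)&=\frac{\Lambda(s)+\Lambda(t)+\Lambda(r)}{\pi},\qquad
\Lambda(s)=\int_0^s\log(2\sin\pi\xi)\,d\xi.
\end{align*}
Convexity gives $U\le0$. Since $\Lambda(s)+\Lambda(1-s)=\Lambda(1)=0$, the continuous function $\sigma$ vanishes on the boundary. In the interior,
\[
\nabla^2\sigma=\begin{bmatrix}\cot\pi s+\cot\pi r&\cot\pi r\\ \cot\pi r&\cot\pi t+\cot\pi r\end{bmatrix}.
\]
Its determinant is $1$, because the three angles sum to $\pi$.

Put $\mu=|\omega(a-c,b-c)|/\Omega'$. By (\ref{e-dualhess}), for all $\xi,\xi'\in\reals^2$,
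\[
2\mu|\det(\xi,\xi')|\le\xi^T\nabla^2U\,\xi+\xi'^T\nabla^2U\,\xi'.
\]
Choosing multiples of orthonormal eigenvectors shows that $\det\nabla^2U\ge\mu^2$. If $0<\mu'<\mu$, then $U-\mu'\sigma$ has no interior maximum. Indeed, at such a point $0\preceq\nabla^2U\preceq\mu'\nabla^2\sigma$, which would give $\det\nabla^2U\le\mu'^2$. Letting $\mu'\uparrow\mu$, we obtain
\begin{equation}\label{e-barrier}
\Omega'\,U(s,t)\le\sigma(s,t)\,|\omega(a-c,b-c)|.
\end{equation}
This also holds when $\mu=0$, since $U\le0$.

\paragraph{Passing to the conjugate.}
Let $T\subset\ri\dom\Hc^*$. Then $\Hc^*$ is Lipschitz, with some constant $R$, on a relative neighborhood of $T$. So at every $v\in T$ it has a subgradient $z_v$, parallel to the affine hull of its domain, with $\|z_v\|\le R$. Equivalently, $\nabla\Hc(z_v)=v$.

Let $\psi_\delta=(\Hc+\frac\delta2\|\cdot\|^2)^*$. This is the Moreau envelope of $\Hc^*$, and it converges pointwise to $\Hc^*$ as $\delta\downarrow0$. Its gradient is the Lipschitz map $(\nabla\Hc+\delta I)^{-1}$. If $v\in T$ and $z=\nabla\psi_\delta(v)$, monotonicity of $\nabla\Hc$ gives $-\delta z^T(z-z_v)\ge0$, so $\|z\|\le R$. Hence $\nabla\psi_\delta$ maps a neighborhood of $T$ in $\reals^{2n}$ into the ball of radius $R+1$.

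On that ball $\nabla^2\Hc$ is essentially bounded. The spectral radius is uniformly continuous on bounded sets, so for small $\delta$ we have $\rho(J(\nabla^2\Hc+\delta I))\le\Omega'$ almost everywhere on the ball. The locally Lipschitz map $\nabla\Hc+\delta I$ sends null sets to null sets. Therefore, for almost every $v$ near $T$,
\[
\nabla^2\psi_\delta(v)=(\nabla^2\Hc(z)+\delta I)^{-1},\qquad z=\nabla\psi_\delta(v),
\]
and this matrix satisfies (\ref{e-dualhess}) by (\ref{e-matrix}).

Condition (\ref{e-dualhess}) is linear in the Hessian, so it holds on $T$ for all sufficiently fine mollifications of $\psi_\delta$. Apply (\ref{e-barrier}) to these. Then remove the mollification, let $\delta\downarrow0$, and let $\Omega'\downarrow\Omega$. This proves (\ref{e-barrier}) for $\psi=\Hc^*$ and $\Omega'=\Omega$. It extends to any triangle in $\dom\Hc^*$, by shrinking the triangle toward a relative interior point and using continuity along segments.

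\paragraph{The limit at a vertex.}
Take $c=w=\nabla\Hc(z)$ and $a,b\in\dom\Hc^*$; for other $a,b$ there is nothing to prove. Replacing $\Hc^*$ by $F(\cdot,z)$ adds an affine function, so it does not change $U$. The function $F(\cdot,z)$ is nonnegative and vanishes at $w$. Thus (\ref{e-barrier}) with $t=s$ gives
\[
-\sigma(s,s)\,|\omega(a-w,b-w)|\le\Omega s\big(F(a,z)+F(b,z)\big).
\]
By the double-angle formula,
\[
-\sigma(s,s)=\frac{\Lambda(2s)-2\Lambda(s)}{\pi}=\frac2\pi\int_0^s\log(2\cos\pi\xi)\,d\xi.
\]
Dividing by $s$ and letting $s\downarrow0$ proves (\ref{e-area}) for $\kappa\ge\pi\Omega/(2\log2)$. \qed

\subsection*{A lower bound in terms of the frequency}
We use the classical Chebyshev argument \cite{nem}. Consider any method whose successive points satisfy
\[
z^k\in z^0+\operatorname{span}\{J\nabla\Hc(z^i)+z_\star-z^i\mid i<k\}.
\]
This includes (\ref{e-euler}), and it includes (\ref{e-two}) if both stages are counted. Fix $\Omega>0$, and let
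\[
\Hc(z)=\tfrac12z^TQz=\sum_{j=1}^n\frac{\nu_j}2(x_j^2+p_j^2),\qquad
\nu_j=\Omega\cos\frac{(2j-1)\pi}{4n}.
\]
The frequency is at most $\Omega$, and the numbers $\pm\nu_j/\Omega$ are the zeros of the Chebyshev polynomial $T_{2n}$. Choose $z^0\ne0$ with equal energy in each term.

By induction, $z^k=P(JQ)z^0$ for a real polynomial $P$ of degree at most $k$ with $P(1)=1$. Write $P(i\Omega s)=\sum_{l=0}^kc_lT_l(s)$. For $k<2n$, discrete orthogonality gives
\[
\frac{\Hc(z^k)}{\Hc(z^0)}=\frac1n\sum_{j=1}^n|P(i\nu_j)|^2=|c_0|^2+\frac12\sum_{l=1}^k|c_l|^2.
\]
On the other hand, $1=\sum_lc_lT_l(-i/\Omega)$, and $|T_l(-i/\Omega)|\le e^{l\operatorname{arsinh}(1/\Omega)}\le e^{l/\Omega}$. The Cauchy--Schwarz inequality therefore yields
\[
\Hc(z^k)\ge\frac{e^{-2k/\Omega}}{2k+1}\,\Hc(z^0)\qquad(k<2n).
\]
So no dimension-free guarantee for such methods can have a decay exponent larger than $2/\Omega$ per gradient. For $\Omega\ge1$, Theorem~\ref{t-two} and Lemma~\ref{l-freq} attain this up to a universal factor.

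\end{document}
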